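# The Price of Density Matching under Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Density matching learns representations that transfer accuracy and fairness in two stages: it fits translators between the source domains, and then makes the representation insensitive to them. Its known guarantees require the translators to be exact and invertible. We determine how far these requirements can be relaxed. Suppose that $N$ sources can be translated into one another, without labels, up to total variation $\eta$. Define the *price* of density matching as the least possible sum of the excess risk and the errors of the two stages. Dropping either requirement alone costs $O(\eta)$. Dropping both costs $\Theta(\min\{1,\sqrt{N\eta}\})$ in the worst case. The lower bound holds for every choice of translators and encoder, on sources that admit a Bayes-optimal, exactly fair and exactly invariant representation. With $K$ labels the price is $O(K\eta)$ for any number of sources and groups, and for two sources its worst case is $\Theta(\min\{K\eta,\sqrt\eta\})$.

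## 1 Introduction

A model trained at a few hospitals may lose both accuracy and fairness at a new one. Pham, Zhang and Zhang (2023) showed that both transfer to mixtures of the sources when the label distribution is shared and the representation $Z$ has the same law in every source, given the label $Y$ and given $Y$ with the sensitive attribute $A$.

Enforcing this invariance adversarially can be unstable when $|\mathcal Y\times\mathcal A|$ is large. For that regime they proposed `FATDM`, which builds on the method of Nguyen et al. (2021). Stage 1 trains a generator $G(x,i,j)$ that translates source $i$ into source $j$ without seeing $Y$ or $A$. Stage 2 trains an encoder that gives an input and its translation the same representation.

The theorems behind both methods assume exact, invertible translators, and conclude that the resulting representation is invariant. They leave open whether any *accurate* representation can be obtained in this way from imperfect translators. This is a separate question from the cost of invariance, because Stage 2 asks for agreement on individual inputs, while invariance asks only for agreement of distributions.

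We answer it with matching bounds:

- We extend the guarantee to translators that are only $\eta$-accurate and need not be invertible, at a price of $O(\min\{\sqrt{N\eta},K\eta\})$ (Thm. 1).
- We show that $\sqrt{N\eta}$ cannot be improved by any translators, encoder or classifier (Thm. 2). With $1/\eta$ sources the price is a constant, although invariance itself costs nothing on the same data.
- We show that the factor $K$ cannot be improved either, already for two sources and the 0-1 loss (Thm. 3).

## 2 Problem Formulation

**Notations.** The spaces $\mathcal Y$ and $\mathcal A$ are finite, $K=|\mathcal Y|\ge2$, and $\theta=(Y,A)$. The sources $D_1,\dots,D_N$, with $N\ge2$, share the law of $\theta$. We write $P_i^\theta$ for the law of the features $X$ given $\theta$ in $D_i$, and $PG$ for the image of a law $P$ under a Markov kernel $G$.

Features of $D_i$ have the form $X=(V,U)\in\mathcal X_i=\mathcal V_i\times[0,1]$. The sets $\mathcal V_i$ are finite and disjoint, and $U$ is uniform noise independent of $(V,\theta)$. The law of $V$ given $\theta$ is $p_i^\theta$. Both conventions favour the learner. The noise lets deterministic maps imitate random ones, and disjointness prevents the sources from demanding different predictions at one input.

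**Error metric.** A model $\widehat f=\widehat h\circ g$ consists of a possibly random encoder $g$ and classifier $\widehat h$. Its risk is $\mathbb E\,L(\widehat Y,Y)$, where $\widehat Y\sim\widehat f(X)$ and $L$ takes values in $[0,1]$. Its *excess risk* $s$ is its risk minus the Bayes risk, averaged over the sources. Equivalently, $s$ is the excess risk on the target that mixes the sources uniformly.

**Unfairness metric.** Equalized odds requires $\widehat Y\perp A\mid Y$. Both its violation and the risk are determined by the laws of $\widehat Y$ given $\theta$, and Thm. 1 controls these laws directly.

**Problem setup.** A *translator* is a Markov kernel $G_{ij}$ from $\mathcal X_i$ to $\mathcal X_j$. It is *$\eta$-accurate* if
$$\mathrm{TV}(P_i^\theta G_{ij},P_j^\theta)\le\eta\quad\text{for all }\theta.$$
The sources are *$\eta$-translatable* if every ordered pair has such a translator.

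Translators do not see $\theta$. This is the case in the `FATDM` algorithm and in the theorem of Nguyen et al. Thm. 5 of Pham et al. also permits a different map for each $\theta$, and our lower bounds do not cover that variant.

A *solution* is any choice of translators, encoder and classifier. They may be chosen jointly, with full knowledge of the distributions. Draw a uniform ordered pair $(I,J)$ of distinct sources, then $\theta$, then $X\sim P_I^\theta$ and $X'\sim G_{IJ}(X)$. The errors of the two stages are
$$\alpha=\mathbb E\,\mathrm{TV}(P_I^\theta G_{IJ},P_J^\theta),\qquad \beta=\mathbb E\,\mathrm{TV}\big(g(X),g(X')\big),$$
where $g(x)$ is the law of the representation of $x$. The *price of density matching* is
$$\Pi=\inf_{\text{solutions}}(s+\alpha+\beta).$$

Allowing outputs outside $\mathcal X_j$ changes $\Pi$ by a factor of at most two. Redirecting them to a fixed point does not increase $\alpha$, and it increases $\beta$ by at most $\alpha$.

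## 3 Theoretical Results

Proofs are in Appendix C.

**Discrepancy measure.** By the triangle inequality and data processing,
$$\mathbb E\,\mathrm{TV}(P_I^\theta g,P_J^\theta g)\le\alpha+\beta. \tag{1}$$
Density matching minimizes the right side in place of the left.

For the Gaussian encoder $g(x)=\mathcal N(\mu(x),\sigma^2I_d)$ of `FATDM`,
$$\mathbb E\|\mu(X)-\mu(X')\|_2^2\ge2\pi\sigma^2\beta^2,$$
so a lower bound on $\beta$ is one on its training loss. Since $\mathrm{TV}\le\sqrt2\,d_{JS}$, our lower bounds also hold, up to constants, for the Jensen–Shannon distance.

**Theorem 1 (Upper bound: accuracy and fairness).** *Let the sources be $\eta$-translatable, and let $f$ be any classifier on $D_1$. Let $(\varepsilon,\varepsilon')$ be either*

1. *$(mN\eta,\ N\eta+1/m)$ for an integer $m\ge1$, or*
2. *$(2K\eta,\ 2K\eta)$.*

*Then there are a deterministic classifier $\widehat f$ and deterministic $\varepsilon'$-accurate translators such that $\widehat f\circ G_{ij}=\widehat f$ on $\mathcal X_i$ and*
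$$\mathrm{TV}(P_i^\theta\widehat f,\ P_1^\theta f)\le\varepsilon\quad\text{for all }i,\theta.$$
*Consequently, $\Pi\le5\min\{\sqrt{N\eta},K\eta\}$.*

Taking $g=\widehat f$ gives $\beta=0$, and the displayed bound extends to every mixture of the sources. For binary labels, each point of the fairness-accuracy frontier of $D_1$ can therefore be reproduced with all conditional prediction rates changed by at most $4\eta$. This holds for any number of sources and groups.

For large label spaces, only part 1 is useful. The next theorem shows that it is optimal.

**Theorem 2 (Lower bound: number of sources).** *For every $N\ge2$ and $0<\eta\le1/2$, there are $N$ $\eta$-translatable sources with $O(\eta^{-3}\log N)$ binary labels, $O(N/\eta)$ binary sensitive attributes and the normalized Hamming loss, for which the following hold.*

1. *There is a representation whose law given $(Y,A)$ depends on neither $A$ nor the source, and from which the Bayes risk is attained in every source.*
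2. *Every solution with $s<1/576$ and $\alpha+\beta\le1/16$ satisfies*
$$s\,(\alpha+\beta)\ \ge\ 2^{-16}N\eta. \tag{2}$$

*In particular, $\Pi\ge\frac1{576}\min\{1,\sqrt{N\eta}\}$.*

By part 1, the left side of Eq. (1), the unfairness and the excess risk can all be zero at once. The whole price comes from replacing the left side by the right.

Eq. (2) also matches Thm. 1 along the trade-off curve. For $m\le1/(N\eta)$, that theorem gives $s\le2mN\eta$ and $\alpha+\beta\le2/m$.

The method is moreover unstable at $\eta=0$. Suppose that $0<\eta\le1/16$, that Stage 1 returns $\eta$-accurate translators, and that Stage 2 reaches zero loss. On these sources we then have $s\ge2^{-15}$, however small $\eta$ is.

**Theorem 3 (Lower bound: number of labels).** *For every $K\ge2$ and $0<\eta\le1/2$, there are two $\eta$-translatable sources with at most $K$ labels and the 0-1 loss that satisfy part 1 of Thm. 2 and have*
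$$\Pi\ge\tfrac1{192}\min\{K\eta,\sqrt\eta\}.$$

Together with Prop. 4 in Appendix B, these theorems give the following picture. All implied constants are absolute.

| Available translators | Setting | Worst-case price |
|---|---|---|
| Exact | any $N,K$ | $0$ |
| $\eta$-accurate and invertible | any $N,K$ | at most $4\eta$ |
| $\eta$-accurate | $N$ sources, $K$ unrestricted | $\Theta(\min\{1,\sqrt{N\eta}\})$ |
| $\eta$-accurate | two sources, at most $K$ labels | $\Theta(\min\{K\eta,\sqrt\eta\})$ |

Prop. 4 also shows that a constant price requires $\log K=\Omega(1/\eta)$. The number of binary labels in Thm. 2 must therefore grow at least linearly in $1/\eta$ when $N\ge1/\eta$.

## 4 Proposed Constructions

In both constructions an input *displays* some bits of $\theta$. An accurate translator can delete displayed bits but cannot invent new ones. We arrange the sources so that moving between any two of them forces a deletion.

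**Construction 1 (for Thm. 2).** Index the sources by $\mathbb Z_N$, and put
$$n=\lceil1/\eta\rceil,\qquad q=24n,\qquad R=\lceil6qn\ln N\rceil.$$
Let $W$ be the set of nonempty words over $\mathbb Z_N$ of length at most $n-1$. Lemma 8 provides sets $E_u\subset[R]\times[q]$, for $u\in W$, with
$$|E_u|=R,\qquad |E_u\cap E_{u'}|\le\frac R{12n}\quad(u\ne u'). \tag{3}$$

Let $Y\in\{0,1\}^{[R]\times[q]}$ and $A\in\{0,1\}^{[n]\times\mathbb Z_N}$ be independent and uniform. In source $i$, independently draw a level $\ell$ uniformly from $\{0,\dots,n-1\}$, and $\omega$ uniformly from $\{\omega\in\mathbb Z_N^n:\sum_k\omega_k=i\}$. Call $w=\omega_1\cdots\omega_\ell$ the *history*. The feature $V$ consists of $\ell$, $\omega$, and

- the bits of $Y$ outside the sets $E_u$, where $u$ ranges over the nonempty prefixes of $w$;
- the bits $A_{k,\omega_k}$ for $k>\ell$.

To translate from $i$ to $j$, add $j-i$ to $\omega_{\ell+1}$, increase $\ell$ by one, and delete the bits that should no longer be displayed. This fails only at the last level.

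The lower bound allows any other translators. The displayed bits of $A$ force the $N-1$ translations of one input to have different histories, so that they delete different blocks $E_u$. A prediction that survives all these translations must do poorly on all these blocks.

**Construction 2 (for Thm. 3).** Put
$$k=\min\{\lfloor K/2\rfloor,\lfloor\eta^{-1/2}\rfloor\},\qquad t=\lceil1/(k\eta)\rceil.$$
Let $Y=(Y_1,Y_2)\in[k]\times\{0,1\}$ and $A\in\{0,1\}^{2kt}$ be independent and uniform. Independently draw $\ell$ uniformly from the odd elements of $[2kt]$ in source 1, and from the even elements in source 2. Let $b=\lceil\ell/(2t)\rceil$.

The feature $V$ consists of $\ell$, the bits $A_1,\dots,A_\ell$, and a *report*. If $Y_1<b$, the report is $Y$. Otherwise it is a hint bit $H$, which equals $Y_2$ if $Y_1=b$ and is an independent fair coin if $Y_1>b$.

**Remark (Role of the sensitive attribute).** In Construction 1, adding $j-i$ to $\omega_n$ while keeping the displayed values is an invertible map. It matches the laws of $X$ given $Y$ exactly and preserves the representation in part 1 of Thm. 2. The price thus arises entirely from conditioning on $A$, which is the step that `FATDM` adds to transfer fairness.

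Alternatively, enlarge $R$ to at least $N$ and regard the bits of $A$ as further labels. The excess Hamming risk is then at least half the excess risk on the original labels. So the lower bound also applies, with smaller constants, to the accuracy-only method of Nguyen et al.

## 5 Conclusion

Density matching tolerates inexact translators, and it tolerates non-invertible ones. When both defects are present, its worst-case price is $\Theta(\min\{1,\sqrt{N\eta}\})$, even on data where fairness and invariance are free. The obstruction needs a large space $\mathcal Y\times\mathcal A$, which is the regime for which `FATDM` was proposed. These results concern population distributions and worst-case sources. We have not optimized the constants or determined the joint dependence on $N$ and $K$ in the intermediate range.

## Appendix A: Related Works

**Density matching.** Nguyen et al. (2021, Thm. 1) and Pham et al. (2023, Thm. 5) show that insensitivity to exact invertible translators implies conditional invariance. These are the closest earlier results, and neither bounds the accuracy lost by the reduction. Lian et al. (2025) give mutual-information bounds for fair domain generalization with many classes and groups. Their method does not use translators.

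**Comparison of experiments.** Translatability is a bound on the pairwise distances of Le Cam (1964), with $\theta$ as the parameter. The case $\eta=0$ is classical: exact two-way translation holds precisely when the laws of the posteriors agree (Blackwell, 1953; see also Wang and Zhang, 2022). Le Cam's theory transfers a decision rule at cost $\eta$, and Akdemir (2025a) applies it to transfer learning. Our problem adds the requirement that the translators preserve the decision. Thm. 2 shows that this raises the cost from order $\eta$ to order $\min\{1,\sqrt{N\eta}\}$.

**Comparison with existing lower bounds.** Zhao et al. (2019) and Pham et al. (2023, Thm. 2) bound the cost of marginal invariance under label shift. Akdemir (2025b) studies the cost of conditional invariance when one domain is less informative than another. Our sources have no label shift, and conditional invariance costs them no accuracy. No lower bound on the risk of invariant representations can therefore give Thm. 2 or Thm. 3.

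**Borrowed tools.** Part 1 of Thm. 1 uses Cesàro averaging, as in the Krylov–Bogolyubov construction of invariant measures. Part 2 uses a quantitative form of the fact that a maximum of differences of convex functions is again such a difference (Hartman, 1959). Lemma 5 is a standard purification argument, and Lemma 6 is the easy direction of Le Cam's randomization criterion. The pairs $(\ell,\omega)$ form a butterfly network, a finite piece of a graph of Diestel and Leader (2001). The sets $E_u$ form a design in the sense of Nisan and Wigderson (1994).

## Appendix B: Additional Results & Lemmas

### B.1 Further upper bounds

**Proposition 4.** *Let the sources be $\eta$-translatable.*

1. *If the $\eta$-accurate translators can be chosen to be bijections with measurable inverses, then $\Pi\le4\eta$.*
2. *If $0<\eta\ln K\le1$, then $\Pi\le\eta+2(\eta\ln K)^{1/3}$.*

### B.2 Lemmas for proving Theorem 1

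**Lemma 5.** *Let $f_i$ be kernels from $\mathcal V_i$ to $\mathcal Y$, and let $T_{ij}$ be kernels from $\mathcal V_i\times\mathcal Y$ to $\mathcal V_j$. Draw $V\sim p_i^\theta$, $\widehat Y\sim f_i(V)$ and $V'\sim T_{ij}(V,\widehat Y)$. Suppose that, for all $i\neq j$ and $\theta$, the law of $(V',\widehat Y)$ is within $\varepsilon'$ in total variation of $p_j^\theta(v')f_j(z\mid v')$. Then there are a deterministic $\widehat f$ with $P_i^\theta\widehat f=p_i^\theta f_i$ and deterministic $\varepsilon'$-accurate translators with $\widehat f\circ G_{ij}=\widehat f$.*

For $v\in\mathcal V_i$, let $p(v)=(p_i^\theta(v))_\theta$. For a function $F$ of such vectors, put
$$S_i(F)=\sum_{v\in\mathcal V_i}F(p(v)).$$
Say that $F$ has *weight at most $c$* if it is a maximum of finitely many linear functions $\langle u,\cdot\rangle$, all satisfying $0\le u\le\lambda$ coordinatewise for a single vector $\lambda$ with $\|\lambda\|_1\le c$.

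**Lemma 6.** *If the sources are $\eta$-translatable and $F$ has weight at most $c$, then $|S_i(F)-S_j(F)|\le c\eta$.*

### B.3 Lemmas for proving Theorems 2 and 3

**Lemma 7.** *Fix a solution, and draw $\widehat Y\sim\widehat f(X)$ independently of $(\theta,J,X')$ given $X$.*

1. *For every measurable $\Phi$ with values in $[0,1]$,*
$$\big|\mathbb E\,\Phi(X,\widehat Y,\theta)-\mathbb E\,\Phi(X',\widehat Y,\theta)\big|\le\alpha+\beta.$$
2. *Fix a list of bits of $\theta$. Suppose that in every source the displayed bits of the list are correct, and the others are uniform given $X$. Then, with probability at least $1-2\alpha$, every bit of the list displayed by $X'$ is also displayed by $X$.*

**Lemma 8.** *For $n,N\ge2$, $q=24n$ and any integer $R\ge6qn\ln N$, there are sets satisfying Eq. (3).*

## Appendix C: Proofs

### C.1 Proofs of Theorems

**Proof of Theorem 1.** Averaging over the noise $U$, we may regard $f$ and the given translators as kernels on the finite sets $\mathcal V_i$. In each part we construct the kernels required by Lemma 5.

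*Part 1.* Let $T$ act on each $\mathcal V_i$ as an $\eta$-accurate translator to $\mathcal V_{i+1}$, with indices modulo $N$. By the triangle inequality and data processing, $T^t$ is $t\eta$-accurate from $i$ to $i+t$. Choose $r_i\in\{0,\dots,N-1\}$ with $i+r_i\equiv1$, and put
$$f_i=\frac1m\sum_{k=0}^{m-1}T^{\,r_i+kN}f.$$
Every exponent is less than $mN$, so $\mathrm{TV}(p_i^\theta f_i,p_1^\theta f)\le mN\eta$.

Fix $j\ne i$, and choose $t\in\{1,\dots,N-1\}$ with $i+t\equiv j$. Then $t+r_j\in\{r_i,r_i+N\}$. Run the chain $V_0,V_1,\dots$ with kernel $T$ from $V_0\sim p_i^\theta$. Independently of the chain, couple two uniform elements $k,k'$ of $\{0,\dots,m-1\}$ so that the times
$$\tau=r_i+kN,\qquad\tau'=t+r_j+k'N$$
agree with probability at least $1-1/m$. Draw $\widehat Y\sim f(V_\tau)$ and $\widehat Y'\sim f(V_{\tau'})$, taking them equal when $\tau=\tau'$.

Given $V_0$, the law of $\widehat Y$ is $f_i(V_0)$. Given $V_t$, the law of $\widehat Y'$ is $f_j(V_t)$. Hence the law of $(V_t,\widehat Y)$ is within $t\eta+1/m$ of $p_j^\theta(v')f_j(z\mid v')$. Let $T_{ij}$ be the conditional law of $V_t$ given $(V_0,\widehat Y)$. It does not depend on $\theta$, so Lemma 5 applies.

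*Part 2.* Let $Q^\theta=p_1^\theta f$. Consider the compact convex set of kernels $f_i(z\mid v)$ and numbers $\gamma_{ij}(v',z\mid v)\ge0$ with $\sum_{v'}\gamma_{ij}(v',z\mid v)=f_i(z\mid v)$. We will take $T_{ij}=\gamma_{ij}/f_i$ where $f_i>0$.

It suffices to find a point of this set at which all of the following affine functions are at most $2K\eta$:
$$Q^\theta(B)-\sum_{v\in\mathcal V_i}p_i^\theta(v)f_i(B\mid v),\qquad B\subseteq\mathcal Y,$$
$$\sum_{(v',z)\in B}\Big[p_j^\theta(v')f_j(z\mid v')-\sum_{v\in\mathcal V_i}p_i^\theta(v)\gamma_{ij}(v',z\mid v)\Big],\qquad B\subseteq\mathcal V_j\times\mathcal Y.$$
By the minimax theorem, it is enough to show that each convex combination of them is at most $2K\eta$ at some point.

Fix a combination. Let $\lambda_i(\theta)$ and $\lambda_{ij}(\theta)$ be its total coefficients on functions of the first and second kind with these indices, so that
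$$\sum_i\|\lambda_i\|_1+\sum_{i\ne j}\|\lambda_{ij}\|_1=1.$$
Writing $Q(z)=(Q^\theta(z))_\theta$, the combination equals
$$\sum_{i,z}\Big\langle c^i_z,\ Q(z)-\sum_{v\in\mathcal V_i}f_i(z\mid v)p(v)\Big\rangle+\sum_{i\ne j}\sum_{v',z}\Big\langle u^{ij}_{v'z},\ f_j(z\mid v')p(v')-\sum_{v\in\mathcal V_i}\gamma_{ij}(v',z\mid v)p(v)\Big\rangle \tag{4}$$
for some vectors $0\le c_z^i\le\lambda_i$ and $0\le u^{ij}_{v'z}\le\lambda_{ij}$. Define
$$\phi_z^{ij}=\max_{v'}\langle u^{ij}_{v'z},\cdot\rangle,\qquad \psi_z^i=\langle c_z^i,\cdot\rangle+\sum_{j\ne i}\big(\phi_z^{ij}-\phi_z^{ji}\big),\qquad\Psi_i=\max_z\psi_z^i.$$

At $v\in\mathcal V_i$, let $f_i$ choose a $z$ attaining $\Psi_i(p(v))$, and let $\gamma_{ij}$ then choose a $v'$ attaining $\phi_z^{ij}(p(v))$. Since $\langle u^{ij}_{v'z},p(v')\rangle\le\phi^{ij}_z(p(v'))$, expression (4) is at most
$$\sum_{i,z}\langle c_z^i,Q(z)\rangle-\sum_iS_i(\Psi_i).$$
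The functions $\phi$ cancel in $\sum_i\psi_z^i$, so
$$\sum_{i,z}\langle c_z^i,Q(z)\rangle=\sum_{v\in\mathcal V_1}\sum_zf(z\mid v)\sum_i\psi_z^i(p(v))\le\sum_iS_1(\Psi_i).$$
Thus (4) is at most $\sum_i[S_1(\Psi_i)-S_i(\Psi_i)]$.

Let $C_i=\sum_{j\ne i}\sum_z\phi_z^{ji}$, which has weight at most $K\sum_{j\ne i}\|\lambda_{ji}\|_1$. The function
$$\Psi_i+C_i=\max_z\Big[\langle c_z^i,\cdot\rangle+\sum_{j\ne i}\phi_z^{ij}+\sum_{j\ne i}\sum_{z'\ne z}\phi_{z'}^{ji}\Big]$$
has weight at most $\|\lambda_i\|_1+\sum_{j\ne i}\big(\|\lambda_{ij}\|_1+(K-1)\|\lambda_{ji}\|_1\big)$. These two weights, summed over $i$, total at most $2K$. Applying Lemma 6 to $C_i$ and to $\Psi_i+C_i$ bounds (4) by $2K\eta$.

*The price.* Take $f$ Bayes-optimal on $D_1$ and $g=\widehat f$. The Bayes risks of two sources differ by at most $\eta$, because one can translate and then predict. Hence $\Pi\le\varepsilon+\eta+\varepsilon'$. Part 2 gives $\Pi\le5K\eta$. If $0<N\eta\le1$, part 1 with $m=\lceil(N\eta)^{-1/2}\rceil$ gives $\Pi\le5\sqrt{N\eta}$. If $N\eta>1$, that bound is trivial. ∎

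**Proof of Theorem 2.** Use Construction 1. Given $\theta$ and a level $\ell\le n-2$, the translator of Sec. 4 maps the law of source $i$ at level $\ell$ exactly to the law of source $j$ at level $\ell+1$. Defined arbitrarily at the last level, it is $1/n$-accurate, and $1/n\le\eta$.

Let $Z$ consist of the history and the displayed bits of $Y$. Since $\ell<n$, the history is uniform on $\mathbb Z_N^\ell$ given $\ell$ in every source. The law of $Z$ given $\theta$ therefore depends only on $Y$. The hidden bits of $Y$ are uniform given $X$, so copying the displayed bits is Bayes-optimal. This proves part 1. It also shows that, for any model,
$$s=\frac1{Rq}\,\mathbb E\,\#\{\text{bits of }Y\text{ displayed by }X\text{ and mispredicted by }\widehat Y\}. \tag{5}$$

For part 2, write $\delta=\alpha+\beta$. Call $u\in W$ *lost* for $(\widehat y,y)$ if $\widehat y$ and $y$ differ in at least $R/3$ positions of $E_u$. Let $d(x,\widehat y,y)$ be the number of lost words that strictly extend the history of $x$. Write $d=d(X,\widehat Y,Y)$, and let $w$ be the history of $X$.

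*Step 1: an accurate model has few lost extensions.* Choose $\min\{d,n\}$ lost strict extensions $u$ of $w$. The other chosen words and the nonempty prefixes of $w$ number at most $2n$. By Eq. (3), their blocks cover at most $R/6$ positions of $E_u$. Each chosen block thus contains at least $R/6$ displayed, mispredicted bits that lie in no other chosen block. Eq. (5) gives
$$\mathbb E\min\{d,n\}\le6qs=144ns.$$
Fix a real number $B$ with $576ns<B<n$. By Markov's inequality,
$$\Pr[d>B]\le1/4. \tag{6}$$

*Step 2: most translations end at a lost word.* Draw $X_j\sim G_{Ij}(X)$ for every $j\ne I$, independently given $X$, and take $X'=X_J$. Let $w_j$ be the history of $X_j$. Call $j$ *good* if

- (a) every bit of $\theta$ displayed by $X_j$ is displayed by $X$, and
- (b) $w_j$ is empty or lost for $(\widehat Y,Y)$.

By Lemma 7(2), (a) fails for $J$ with probability at most $2\alpha$.

If $w$ is nonempty, the bits of $Y$ in $E_w$ are uniform given $(X,\widehat Y)$. By Hoeffding's inequality, the probability that $w$ is nonempty and not lost is at most $e^{-R/18}\le1/(8n)$. Applying Lemma 7(1) to the indicator of this event, (b) fails for $J$ with probability at most $\delta+1/(8n)$. Since $\delta\le1/16$ and $n\ge2$,
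$$\kappa:=\Pr[J\text{ is not good}]\le3\delta+\frac1{8n}\le\frac14. \tag{7}$$

*Step 3: good translations end at distinct strict extensions of $w$.* Let $j$ be good, and suppose that $w$ is not a prefix of $w_j$. Then $w$ is nonempty, and by Eq. (3) the blocks hidden in $X_j$ cover fewer than $R$ positions of $E_w$. So $X_j$ displays a bit hidden in $X$, contrary to (a). Hence $w$ is a prefix of $w_j$.

Let $\omega$ and $\omega^j$ be the vectors in $X$ and $X_j$. For $k>|w_j|$, the input $X_j$ displays $A_{k,\omega^j_k}$, so (a) forces $\omega_k^j=\omega_k$. Since $X_j\in\mathcal X_j$,
$$j=\sum_{k\le|w_j|}(w_j)_k+\sum_{k>|w_j|}\omega_k\quad\text{in }\mathbb Z_N.$$
Given $X$, the word $w_j$ therefore determines $j$, and $w_j=w$ would give $j=I$. The words $w_j$ for good $j$ are thus distinct strict extensions of $w$. By (b), they are all lost.

*Step 4: translation lowers $d$ by order $N$.* List the good indices as $j_1,\dots,j_M$ in order of nondecreasing $|w_j|$. A strict extension of $w_{j_r}$ is a strict extension of $w$, and it is longer than each of $w_{j_1},\dots,w_{j_r}$. Therefore
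$$d(X_{j_r},\widehat Y,Y)\le d-r.$$

Put $\Phi=\min\{d(\cdot),B\}/B$ and $M_*=M\,\mathbf 1[d\le B]$. A good translation never increases $\Phi$. When $d\le B$, the good translations decrease it by at least $M(M+1)/(2B)$ in total. Any other translation increases it by at most one. Lemma 7(1) now gives
$$\delta\ \ge\ \frac{\mathbb E[M_*(M_*+1)]}{2B(N-1)}-\kappa.$$
By Eqs. (6) and (7), $\mathbb EM_*\ge(N-1)/2$. Jensen's inequality and Eq. (7) yield
$$4\delta+\frac1{8n}\ \ge\ \delta+\kappa\ \ge\ \frac{N+1}{8B}.$$
Since $B<n$, it follows that $B\delta\ge N/32$. Let $B$ decrease to $576ns$ and use $n\le2/\eta$. We obtain $s\delta\ge N\eta/36864$, which implies Eq. (2).

Finally, a solution covered by part 2 has $s+\delta\ge2\sqrt{s\delta}\ge\sqrt{N\eta}/128$. Every other solution has $s+\delta\ge1/576$. ∎

**Proof of Theorem 3.** Use Construction 2. To translate an input with $\ell\ge2$, decrease $\ell$ by one and delete the last displayed bit of $A$. If $b$ is unchanged, keep the report. If $b$ drops to $b-1$, change the report as follows:

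- keep a revealed label with $Y_1<b-1$;
- replace a revealed label with $Y_1=b-1$ by the hint $Y_2$;
- replace a hint by a fresh fair coin.

Given $\theta$, this maps level $\ell$ exactly to level $\ell-1$. Only level 1 is unaccounted for, so the translators are $1/(kt)$-accurate, and $1/(kt)\le\eta$.

In both sources $b$ is uniform on $[k]$. The pair consisting of $b$ and the report therefore has a law that, given $\theta$, depends only on $Y$. This pair determines the posterior of $Y$, so it satisfies part 1 of Thm. 2.

Consider a solution with $s\le1/(8k)$. The report is a hint with probability $(k+1)/(2k)\ge1/2$. Given a hint, put $r=k-b+1$. The label $(b,H)$ has posterior probability $1/r$, and every other label has at most $1/(2r)$. Predicting $\widehat Y_1\ne b$ then has conditional excess risk at least $1/(2k)$. Hence
$$\Pr[\widehat Y_1=b]\ge\tfrac12-2ks\ge\tfrac14.$$

Let $\Phi(x,\widehat y)$ be $\ell/(2t)-\widehat y_1+1$ clipped to $[0,1]$, and let $\ell'$ be the level of $X'$. Parity gives $\ell'\ne\ell$, and Lemma 7(2), applied to the bits of $A$, gives $\Pr[\ell'>\ell]\le2\alpha$. When $\ell'<\ell$, the value of $\Phi$ does not increase. If also $\widehat Y_1=b$, it decreases by at least $1/(2t)$. By Lemma 7(1),
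$$\alpha+\beta\ge\frac1{2t}\Big(\frac14-2\alpha\Big)-2\alpha\ge\frac1{8t}-3\alpha.$$
So $\alpha+\beta\ge1/(32t)$.

Since $t\le2/(k\eta)$, $k^2\eta\le1$ and $k\ge\frac13\min\{K,\eta^{-1/2}\}$,
$$\Pi\ge\min\Big\{\frac1{8k},\frac1{32t}\Big\}\ge\frac{k\eta}{64}\ge\frac{\min\{K\eta,\sqrt\eta\}}{192}.\qquad∎$$

**Proof of Proposition 4.** *Part 1.* Bijections with measurable inverses preserve total variation, so $G_{1i}^{-1}$ is $\eta$-accurate. Let $G_{11}$ be the identity, and let $f$ be Bayes-optimal on $D_1$. Use the translators $G_{1j}\circ G_{1i}^{-1}$, and set $g=\widehat f=f\circ G_{1i}^{-1}$ on $\mathcal X_i$. Then $s\le2\eta$, $\alpha\le2\eta$ and $\beta=0$.

*Part 2.* Keep the given translators. Let $r_x(z)$ be the posterior expected loss of predicting $z$. Put $\tau=\eta^{1/3}(\ln K)^{-2/3}$, and let $g=\widehat f$ with $\widehat f(z\mid x)\propto e^{-r_x(z)/\tau}$. With $\mathrm{Ent}$ denoting entropy, every distribution $\nu$ on $\mathcal Y$ satisfies
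$$\langle\nu,r_x\rangle-\tau\,\mathrm{Ent}(\nu)=\langle\widehat f(x),r_x\rangle-\tau\,\mathrm{Ent}(\widehat f(x))+\tau\,\mathrm{KL}(\nu\,\|\,\widehat f(x)).$$
Taking $\nu$ to be a Bayes prediction gives $s\le\tau\ln K=(\eta\ln K)^{1/3}$.

The function $F(x,y)=\langle\widehat f(x),L(\cdot,y)\rangle-\tau\,\mathrm{Ent}(\widehat f(x))$ takes values in an interval of length at most 2. Since $I$ and $J$ have the same law, $\mathbb EF(X',Y)-\mathbb EF(X,Y)\le2\eta$. By the identity with $\nu=\widehat f(X')$, this difference equals $\tau\,\mathbb E\,\mathrm{KL}(\widehat f(X')\|\widehat f(X))$. The inequalities of Pinsker and Jensen give $\beta\le\sqrt{\eta/\tau}=(\eta\ln K)^{1/3}$. ∎

### C.2 Proofs of Lemmas

**Proof of Lemma 5.** For each $v\in\mathcal V_i$, partition $[0,1]$ into nonempty Borel sets $B_{v,z}$ of measure $f_i(z\mid v)$, using a single point when this measure is zero. Set $\widehat f(v,u)=z$ for $u\in B_{v,z}$.

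Let $\Gamma$ be the kernel that sends $(v',z)$ to $(v',u')$ with $u'$ uniform on $B_{v',z}$. It maps the law $p_j^\theta(v')f_j(z\mid v')$ to $P_j^\theta$.

If $B_{v,z}$ has positive measure, then given $V=v$ and $\widehat f(X)=z$, the noise $U$ is atomless and independent of $\theta$. A Borel function of $U$ can therefore simulate $T_{ij}(v,z)$ followed by $\Gamma$, with all its values in $\widehat f^{-1}(z)$. Use this function as $G_{ij}$ on $\{v\}\times B_{v,z}$. If $B_{v,z}$ is a point, send it to any point of $\mathcal X_j\cap\widehat f^{-1}(z)$. Then $\widehat f\circ G_{ij}=\widehat f$, and data processing through $\Gamma$ shows that $G_{ij}$ is $\varepsilon'$-accurate. ∎

**Proof of Lemma 6.** For $v'\in\mathcal V_j$, let $u(v')$ attain $F(p(v'))$. Let $G$ be an $\eta$-accurate kernel from $\mathcal V_i$ to $\mathcal V_j$. Since $0\le u(v')_\theta\le\lambda_\theta$,
$$S_j(F)=\sum_\theta\sum_{v'}p_j^\theta(v')u(v')_\theta\le\sum_{v,v'}G(v'\mid v)\langle u(v'),p(v)\rangle+c\eta\le S_i(F)+c\eta.$$
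Exchange $i$ and $j$ for the other inequality. ∎

**Proof of Lemma 7.** *Part 1.* In $\mathbb E\,\Phi(X',\widehat Y,\theta)$, replace $\widehat Y$ by a draw from $\widehat f(X')$. By data processing through $\widehat h$, this changes the expectation by at most $\beta$. Next replace $X'$ by a draw from $P_J^\theta$, which changes it by at most $\alpha$. The result is $\mathbb E\,\Phi(X,\widehat Y,\theta)$, because $(I,\theta)$ and $(J,\theta)$ have the same law.

*Part 2.* When $X'$ displays a listed bit that $X$ hides, consider the first such bit. The law of $\theta$ given $(X,J,X')$ equals its law given $X$, so the displayed value is wrong with conditional probability $1/2$. Displaying a wrong value has probability zero under $P_J^\theta$, and hence probability at most $\alpha$ for $X'$. ∎

**Proof of Lemma 8.** Let the sets $E_u$ be the graphs of independent uniform functions from $[R]$ to $[q]$. Each intersection has a binomial size with mean $R/q$. By the Chernoff bound, this size exceeds $2R/q=R/(12n)$ with probability at most $e^{-R/(3q)}\le N^{-2n}$. There are fewer than $N^{2n}$ pairs of words, so some choice satisfies Eq. (3). ∎
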